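\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Shape Design along Arbitrary Graphs for a Degenerate Hyperbolic Equation and the Sharp Frequency Range of Uniform Observability}
\author{Claude}
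\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for $\partial_{tt}y-\partial_{x_1}^2y-\partial_{x_2}(x_2^\alpha\partial_{x_2}y)=0$, $0\le\alpha<1$, on $(-1,1)\times(0,1)$. The shape design method removes the degeneracy by cutting the rectangle along $x_2=\delta$. We let the cut be any positive continuous graph of height at most $\delta$, and observe the three remaining sides. We prove that observability holds in some fixed time on the eigenvalues up to $\Lambda_\delta$, uniformly in the cut as $\delta\to0$, if and only if
\[
\Lambda_\delta=O(\delta^{-p}),\qquad p=\frac{(2-\alpha)(4-3\alpha)}{3-2\alpha}.
\]
For the classical wave equation, $p=8/3$. The obstruction is a standing surface wave above a comb whose channels are alternately wide and narrow. When $(6-\sqrt6)/5<\alpha<1$, there are such cuts that tend to the degenerate side in the Lipschitz norm and destroy uniform observability in every time.
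\end{abstract}

\section{Introduction}

Exact controllability of a wave equation is dual to an observability inequality \cite{Lions}. For smooth nondegenerate problems, this inequality follows from multipliers or from the geometric control condition \cite{BLR}. For degenerate equations in one dimension we refer to \cite{ACL,Gueye}. Higher-dimensional results on a fixed domain, with degenerate coefficients or with the related inverse-square potentials, include \cite{ESV,JS,Wei,YZ1}.

The shape design method treats a degenerate equation by removing a neighborhood of the degenerate set. One proves estimates on the smaller domains with uniform constants and then passes to the limit. Yang and Zhou \cite{YZhou} carried this out for
\[
\partial_{tt}y-\Div(A\nabla y)=0\ \text{ in }\Omega=(-1,1)\times(0,1),\qquad A=\operatorname{diag}(1,x_2^\alpha),\quad 0<\alpha<1,
\]
with Dirichlet conditions. They cut along $x_2=\delta$ and obtained observability from the other three sides in large time, uniformly in $\delta$. The same cut is used for hidden regularity in \cite{YS}, and a degenerate boundary point is removed in \cite{YZ2}.

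The observability proofs in \cite{YZhou,YZ2} discard the integral over the artificial boundary because of its sign. For a cut $x_2=g(x_1)$, that sign condition reads $x_1g'\le g$, and arbitrarily small oscillations violate it. The spectral convergence behind the method needs no such condition: by domain monotonicity, the eigenvalues converge whenever the height of the cut tends to zero. It is therefore natural to ask how much of the uniform observability comes from the thinness of the removed layer, and how much from its shape.

For other approximations of the wave equation, uniformity is recovered by restricting the frequencies. See \cite{IZ} for discretizations and \cite{LS,HZ} for oscillating coefficients. Stability under Lipschitz perturbations of the metric is proved in \cite{BDL}, and internal control in domains with oscillating boundary is studied in \cite{DN}. We have not found a sharp frequency range for rough boundary perturbations in the literature, even for $\alpha=0$, so we include that case.

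Let $\alpha\in[0,1)$ and $\delta\in(0,\frac14)$. Let $\cG_\delta$ be the set of all continuous functions $g:[-1,1]\to(0,\delta]$, and put
\[
\Omega_g=\{|x_1|<1,\ g(x_1)<x_2<1\},\qquad \Gamma_\delta=\partial\Omega\cap\{x_2>\delta\}.
\]
For $g\in\cG_\delta$ we consider
\begin{equation}\label{wave}
\begin{cases}
\partial_{tt}y-\Div(A\nabla y)=0,&\text{in }\Omega_g\times(0,T),\\
y=0,&\text{on }\partial\Omega_g\times(0,T),\\
y(0)=y^0,\ \partial_ty(0)=y^1,&\text{in }\Omega_g.
\end{cases}
\end{equation}
Its conserved energy is $E(y)=\frac12\int_{\Omega_g}(|\partial_ty|^2+A\nabla y\cdot\nabla\bar y)$. Let $\cA_g$ be the Dirichlet realization of $-\Div(A\nabla\cdot)$ in $\Omega_g$, and let $\cF_g(\Lambda)$ be the span of its eigenfunctions with eigenvalue at most $\Lambda$. With $\partial y/\partial\nu_A=A\nabla y\cdot\nu$, let $C_{\rm obs}(T,\delta,\Lambda)\in[0,\infty]$ be the best constant in
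\begin{equation}\label{obs}
E(y)\le C_{\rm obs}\int_0^T\!\!\int_{\Gamma_\delta}\Big|\frac{\partial y}{\partial\nu_A}\Big|^2dS\,dt
\quad\text{for all }g\in\cG_\delta\text{ and }y^0,y^1\in\cF_g(\Lambda).
\end{equation}
We show that $C_{\rm obs}(T,\delta,\Lambda_\delta)$ stays bounded as $\delta\to0$, for some $T$, exactly when
\begin{equation}\label{p}
\Lambda_\delta=O(\delta^{-p}),\qquad p=\frac{(2-\alpha)(4-3\alpha)}{3-2\alpha}.
\end{equation}

To put this exponent in context, let $\e\asymp\delta^{1-\alpha/2}$ be the travel time across the layer. The wavelength is comparable to $\e$ when $\Lambda\asymp\e^{-2}$. A beam of width $\e$ keeps its width for unit time when $\Lambda\asymp\e^{-4}$. The threshold \eqref{p} lies strictly between these two scales. In particular, every cut is harmless on a range of wavelengths much shorter than $\e$.

Two known tools enter the sufficiency proof. The vertical Rellich identity for graphs was used by Chandler-Wilde and Monk \cite{CM} in rough surface scattering, and Lemmas \ref{L:rellich} and \ref{L:layer} are counterparts of their estimates. The passage from resolvent estimates to observability follows \cite{BZ,Miller}. What has to be added is control of the waves that graze the cut. For necessity, we build a surface wave that attains the resulting threshold. Surface waves on corrugations \cite{Hurd} and weakly radiating modes of period-doubled gratings \cite{OSY} are familiar in physics, but we use no result from that literature.

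Section \ref{S2} contains the functional setting and the multiplier identities. Section \ref{S3} proves a resolvent estimate for all cuts and then constructs the comb. Section \ref{S4} returns to the wave equation. The main results are Theorems \ref{T:pos}, \ref{T:neg} and \ref{T:main}, and Corollary \ref{C:lip}.

\section{Preliminary}\label{S2}

The letters $C,c$ denote positive constants depending only on $\alpha$. We fix $\chi\in C^\infty(\R;[0,1])$ with $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$.

\subsection{Solution spaces}

Set
\[
\kappa=1-\frac\alpha2,\qquad a=\frac{\alpha}{2-\alpha}\in[0,1),\qquad \ell=\frac1\kappa,\qquad \e=\ell\delta^\kappa<\frac\ell2 .
\]
Then $p=4\kappa(2-a)/(3-a)$. In the variables $x=x_1$, $r=\ell x_2^\kappa$, the domain $\Omega_g$ becomes
\[
D=\{|x|<1,\ \rho(x)<r<\ell\},\qquad 0<\rho=\ell g^\kappa\le\e .
\]
From now on $\nabla=(\partial_x,\partial_r)$. The energy density becomes $|\nabla u|^2$, Lebesgue measure becomes $\kappa^ar^a\,dx\,dr$, and
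\[
\cA_g=-\partial_x^2-\cL,\qquad \cL=\partial_r^2+\frac ar\partial_r,\qquad
D(\cA_g)=\{u\in H_0^1(D):\cA_gu\in L^2(D)\}.
\]
We drop the factor $\kappa^a$.

Functions on $D$ are extended by zero to $(-1,1)\times(0,\ell)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(r^a\,dx\,dr)$, and $\|\cdot\|_I$ for the norm over $\{r\in I\}$. The same symbols are used in $L^2(r^a\,dr)$ for functions of $r$ alone.

Since $a<1$, the Hardy and Cauchy--Schwarz inequalities in $r$ give
\begin{equation}\label{hardy}
\|u/r\|_{(0,s)}\le C\|u_r\|_{(0,s)},\qquad
\int_{-1}^1|u(x,s)|^2dx\le Cs^{1-a}\|u_r\|_{(0,s)}^2
\end{equation}
for $u\in H_0^1(D)$ and $0<s\le\ell$. In particular $\cA_g\ge c$.

\begin{notation}\label{N}
Let $\om\ge0$ and $u\in D(\cA_g)$. By odd reflection in $x=\pm1$ and elliptic regularity, $u\in H^2((-1,1)\times(s,\ell))$ for every $s>\e$. We put
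\[
P=\cA_g-\om^2,\qquad f=Pu,\qquad b^2=\int_{-1}^1|u_r(x,\ell)|^2dx,
\]
\[
\cO(u)^2=b^2+\sum_\pm\|u_x(\pm1,\cdot)\|_{(\e,\ell)}^2\in[0,\infty].
\]
Thus $\cO(u)^2$ is comparable to $\int_{\Gamma_\delta}|\partial u/\partial\nu_A|^2dS$.
\end{notation}

Testing the equation with $\zeta^2u$, where $\zeta$ is real and Lipschitz, gives
\begin{equation}\label{cacc}
\|\nabla(\zeta u)\|^2=\om^2\|\zeta u\|^2+\|u\nabla\zeta\|^2+\re\langle f,\zeta^2u\rangle .
\end{equation}

\subsection{Separation of variables above the cut}

Let $\xi_n=n\pi/2$ and $e_n(x)=\sin(\xi_n(x+1))$ for $n\ge1$. Write $u=\sum u_n(r)e_n$ and $f=\sum f_n(r)e_n$. With $z_n=\om^2-\xi_n^2$ we have
\begin{equation}\label{ode}
-\cL u_n-z_nu_n=f_n\ \text{ on }(\e,\ell),\qquad u_n(\ell)=0 .
\end{equation}
The numbers $b_n=u_n'(\ell)$ satisfy $\sum|b_n|^2=b^2$. If $\zeta=\zeta(r)$ vanishes for $r\le\e$, then
\begin{equation}\label{caccn}
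\|(\zeta u_n)'\|^2=z_n\|\zeta u_n\|^2+\|\zeta'u_n\|^2+\re\langle f_n,\zeta^2u_n\rangle .
\end{equation}
For a length $h>0$ we define
\begin{equation}\label{Phi}
\Phi_n=h^{-2}\|u_n\|^2+h^2(\|f_n\|^2+|b_n|^2),\qquad
\Phi=\sum_n\Phi_n=h^{-2}\|u\|^2+h^2(\|f\|^2+b^2).
\end{equation}

\begin{lemma}\label{L:ode}
Let $\e\le h\le\ell/4$ and $z_n\ge-h^{-2}$. Put $\mu_n=\max\{z_n,h^{-2}\}^{1/2}$. Then
\begin{align*}
r^a|u_n(r)|^2&\le C\mu_n^{-1}\Phi_n&&\text{for }\e\le r\le\ell,\\
r^a|u_n'(r)|^2&\le C\mu_n\Phi_n&&\text{for }\max\{\e,\mu_n^{-1}\}\le r\le\ell .
\end{align*}
\end{lemma}

\begin{proof}
Write $\mu=\mu_n$, $r_0=\max\{\e,1/\mu\}\le h$ and $I=(r_0,\ell)$.

{\it Step 1. The interval $I$.} The function $V=r^{a/2}u_n$ solves
\[
-V''-z_nV-c_ar^{-2}V=F,\qquad F=r^{a/2}f_n,\quad c_a=\tfrac a2(1-\tfrac a2).
\]
Let $\cE=(|V'|^2+\mu^2|V|^2)^{1/2}$. Both estimates hold on $I$ once we show $\sup_I\cE^2\le C\mu\Phi_n$.

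On $I$ we have $|V''|\le2\mu^2|V|+|F|$. The interpolation and Sobolev inequalities on intervals of length $1/\mu$ give
\begin{equation}\label{interp}
\int_I\cE^2dr+\mu^{-1}\sup_I\cE^2\le C\big(\mu\|u_n\|+\mu^{-1}\|f_n\|\big)^2 .
\end{equation}
This suffices if $\mu=1/h$.

Otherwise $\mu^2=z_n$, and $|(\cE^2)'|\le2|F|\cE+(\mu r^2)^{-1}\cE^2$. Since $\int_I(\mu r^2)^{-1}dr\le1$, Gronwall's inequality gives
\[
\cE(r)^2\le C\cE(r')^2+C\|f_n\|\Big(\int_I\cE^2\Big)^{1/2}\qquad(r,r'\in\bar I).
\]
Taking $r'=\ell$ and integrating in $r$ shows that $\int_I\cE^2\le CN_n^2$, where $N_n=\|f_n\|+|b_n|$. Averaging in $r'$ instead, and using \eqref{interp}, we obtain
\[
\sup_I\cE^2\le CN_n\Big(\int_I\cE^2\Big)^{1/2}\le C\mu\big(N_n\|u_n\|+\mu^{-2}N_n^2\big)\le C\mu\Phi_n .
\]

{\it Step 2. The interval $[\e,1/\mu]$, if it is nonempty.} In the variable $s=\mu r$, the pair $(u_n,s^a\partial_su_n)$ solves a first-order system with coefficients $s^{-a}$ and $-s^az_n/\mu^2$. These have bounded integrals over $(0,1)$. Gronwall's inequality from $s=1$ gives
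\[
|u_n(r)|^2\le C\big(\mu^{a-1}\Phi_n+\mu^{a-3}\|f_n\|^2\big)\le C\mu^{a-1}\Phi_n .
\]
It remains to multiply by $r^a\le\mu^{-a}$.
\end{proof}

\begin{lemma}\label{L:saw}
Let $\om\ge1$ and $d_n=1+|\xi_n-\om|$. For $\varphi=\sum\varphi_ne_n\in L^2(-1,1)$ and $v=\sum v_ne_n\in H^2\cap H_0^1(-1,1)$,
\[
\Big|\int_{-1}^1\varphi\,\overline{(xv'+v/2)}\,dx\Big|^2\le C\sum_nd_n^{-1/2}|\varphi_n|^2\ \sum_nd_n^{1/2}\xi_n^2|v_n|^2 .
\]
\end{lemma}

\begin{proof}
The term $v/2$ is handled by the Cauchy--Schwarz inequality. For the other term, regard the series as functions on $\R/4\mathbb Z$. Multiplication by the indicator of an interval is bounded on $H^{1/4}$ \cite[Chapter 1, Section 11]{LM}, and hence so is multiplication by $x\mathbf 1_{(-1,1)}$.

This operator commutes with modulations. It is therefore bounded, uniformly in $\om$, for each of the two norms $\big(\sum_\xi(1+|\xi\mp\om|)^{1/2}|\hat v(\xi)|^2\big)^{1/2}$. Split $v'$ into its positive and negative frequencies and use the corresponding norm for each part. The dual norms of $\varphi$ are bounded as required, because $1+|\pm\xi_n-\om|\ge d_n$.
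\end{proof}

\subsection{Multiplier identities}

If $v\in H^2\cap H_0^1((-1,1)\times(s,\ell))$ with $s>0$, integration by parts on this rectangle gives
\begin{equation}\label{hor}
\|v_x\|^2=\re\big\langle(-\partial_x^2-\cL-\om^2)v,\ xv_x+v/2\big\rangle+\frac12\sum_\pm\|v_x(\pm1,\cdot)\|^2 .
\end{equation}
In the vertical direction we use $G=r\partial_r+\frac{1+a}2$. For $v=v(r)$ and real $z$,
\begin{equation}\label{ver}
r^a\Big(|v'|^2+\re\big((\cL v+zv)\overline{Gv}\big)\Big)
=\frac12\frac{d}{dr}\Big(r^{1+a}(|v'|^2+z|v|^2)+(1+a)r^a\re(v'\bar v)\Big).
\end{equation}

The next lemma is where the graph property is used. Its proof needs no derivative of $g$.

\begin{lemma}\label{L:rellich}
For all $g\in\cG_\delta$, $\om\ge0$ and $u\in D(\cA_g)$,
\[
\|u\|+\|u/r\|+\|u_r\|\le C(\|rf\|+b).
\]
\end{lemma}

\begin{proof}
Put $J(u)=\|u_r\|^2-\re\langle Pu,Gu\rangle$.

Suppose first that $u$ vanishes near $r=\ell$. Since $D$ lies above a graph, the function $u^s=e^{-s(1+a)/2}u(x,e^{-s}r)$ belongs to $H_0^1(D)$ for small $s>0$. This dilation preserves $\|u\|$ and $\|u_x\|$, and multiplies $\|u_r\|$ by $e^{-s}$. With $v^s=u^s-u$, it follows that
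\[
(e^{-2s}-1)\|u_r\|^2=2\re\langle f,v^s\rangle+\|\nabla v^s\|^2-\om^2\|v^s\|^2 .
\]
Discard $\|\nabla v^s\|^2$ and divide by $s$. Since $v^s/s\to-Gu$ in $L^2$, we get $J(u)\le0$.

In general, choose a smooth $\zeta(r)$ equal to $1$ near $[0,\e]$ and to $0$ near $\ell$. Integrating \eqref{ver} over $(\e,\ell)$ for $u_n$ and for $\zeta u_n$, subtracting, and summing in $n$, we find $J(u)-J(\zeta u)=\frac12\ell^{1+a}b^2$. Hence
\[
\|u_r\|^2\le\|rf\|\,\|r^{-1}Gu\|+Cb^2,
\]
and \eqref{hardy} finishes the proof.
\end{proof}

\begin{lemma}\label{L:trace}
Let $\om\ge1$. Then $b\le C(\om\|u\|_{(\ell/2,\ell)}+\|f\|)$. If moreover $\rho=\e$ for $|x|\ge\frac12$, then
\[
\cO(u)\le C\big(\om\|\mathbf 1_{\mathcal V}u\|+\|f\|\big),\qquad \mathcal V=\{|x|>\tfrac12\}\cup\{r>\tfrac\ell2\}.
\]
\end{lemma}

\begin{proof}
For the first bound, apply \eqref{ver} to the modes of $\zeta u$, where $\zeta(r)$ is supported in $r>\ell/2$ and equals $1$ near $\ell$. For the lateral traces, apply \eqref{hor} with $s=\e$ to $\zeta u$, where $\zeta(x)$ is supported in $|x|>\frac12$ and equals $1$ near $\pm1$. In both cases the squared trace is at most $C(\|\nabla(\zeta u)\|^2+\|P(\zeta u)\|^2)$. These terms are estimated by \eqref{cacc} with a slightly larger cutoff.
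\end{proof}

\section{Shape design}\label{S3}

\subsection{Estimates for an arbitrary cut}

In this subsection $g\in\cG_\delta$ is arbitrary, and we use Notation \ref{N} and \eqref{Phi}. We first estimate the vertical energy in the layer, by truncating each mode at its own height.

\begin{lemma}\label{L:layer}
If $\e\le h\le\ell/4$, then $\|u_r\|_{(0,2\e)}^2\le C(1+\om\e)\Phi$.
\end{lemma}

\begin{proof}
Let $R_n=h$ if $z_n\le h^{-2}$, and $R_n=\max\{\e,z_n^{-1/2}\}$ otherwise. Then $\e\le R_n\le h$. Put
\[
\tilde u=\sum_n\chi(r/R_n)u_n(r)e_n(x).
\]
This function differs from $\chi(r/h)u$ by finitely many $H^2$ modes supported in $r\ge2\e$, so $\tilde u\in D(\cA_g)$. It equals $u$ for $r\le2\e$ and vanishes near $r=\ell$. With $I_n=(2R_n,3R_n)$, Lemma \ref{L:rellich} gives
\[
\|u_r\|_{(0,2\e)}^2\le C\|rP\tilde u\|^2\le Ch^2\|f\|^2+C\sum_n\big(\|u_n'\|_{I_n}^2+R_n^{-2}\|u_n\|_{I_n}^2\big).
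\]
If $z_n\le h^{-2}$, the $n$th term is at most $C\Phi_n$. This follows from \eqref{caccn}, with $\zeta$ rising from $0$ to $1$ on $[h,2h]$. If $z_n>h^{-2}$, then $R_n^{-1}\le\mu_n\le\om$, and Lemma \ref{L:ode} bounds the term by $CR_n\mu_n\Phi_n\le C(1+\om\e)\Phi_n$.
\end{proof}

For $\om>0$ set
\begin{equation}\label{Theta}
H=\max\{\e,\om^{-1/2}\},\qquad
\Theta(\om)=\om^2\e^{2-a}H^{1+a}=\max\big\{\om^{\frac{3-a}2}\e^{2-a},\ \om^2\e^3\big\}.
\end{equation}
Note that $\Theta(\om)\asymp1$ when $\om^2\asymp\delta^{-p}$.

\begin{lemma}\label{L:mass}
If $H\le h\le\ell/4$, then $\|u\|_{(0,4H)}^2\le C\big(Hh+\Theta(\om)/\om\big)\Phi$.
\end{lemma}

\begin{proof}
If $z_n\ge-h^{-2}$, Lemma \ref{L:ode} gives $\|u_n\|_{(\e,4H)}^2\le CHh\Phi_n$.

If $z_n<-h^{-2}$, let $v_n\in H_0^1(\e,\ell)$ solve $-\cL v_n-z_nv_n=f_n$. Testing with $v_n$ gives $\|v_n'\|\le h\|f_n\|$. By Hardy's inequality, $\|v_n\|_{(\e,4H)}^2\le CH^2\Phi_n$. The maximum principle gives $|u_n-v_n|\le|u_n(\e)|$ on $(\e,\ell)$.

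Summing over all modes and using \eqref{hardy}, we obtain
\begin{align*}
\|u\|_{(0,4H)}^2&\le CHh\Phi+CH^{1+a}\sum_n|u_n(\e)|^2+\|u\|_{(0,\e)}^2\\
&\le CHh\Phi+CH^{1+a}\e^{1-a}\|u_r\|_{(0,\e)}^2 .
\end{align*}
Now apply Lemma \ref{L:layer} and note that $H^{1+a}\e^{1-a}\le Hh$.
\end{proof}

\begin{theorem}\label{T:res}
For all $\delta\in(0,\frac14)$, $g\in\cG_\delta$, $\om>0$ and $u\in D(\cA_g)$,
\[
\om\|u\|\le C\big(1+\Theta(\om)\big)\big(\|(\cA_g-\om^2)u\|+\cO(u)\big).
\]
\end{theorem}

\begin{proof}
Put $N=\|f\|+\cO(u)$. Lemma \ref{L:rellich} gives $\|u\|\le CN$, so we may assume $\om\ge1$. In Steps 1 and 2, let $H\le h\le\ell/4$.

{\it Step 1. The horizontal multiplier above height $2H$.} Let $\zeta=1-\chi(r/H)$ and $I=(2H,3H)$. We apply \eqref{hor} to $\zeta u$, for which
\[
P(\zeta u)=\zeta f-2\zeta'u_r-(\cL\zeta)u .
\]
The last term contributes nothing, since $\re\int u\,\overline{(xu_x+u/2)}\,dx=0$ for each $r>\e$. Poincar\'e's inequality in $x$ and Lemma \ref{L:saw} then give
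\begin{equation}\label{step1}
\|\zeta u_x\|^2\le CN^2+CH^{-1}(S_1S_2)^{1/2},
\end{equation}
where
\[
S_1=\sum_nd_n^{-1/2}\|u_n'\|_I^2,\qquad S_2=\sum_nd_n^{1/2}\xi_n^2\|u_n\|_I^2 .
\]

{\it Step 2.} We claim that
\begin{equation}\label{step2}
S_1+\om^{-1}S_2\le C\big(H\om^{1/2}\Phi+\om\|u\|_{(0,4H)}^2+\om^{-1}\|f\|^2\big).
\end{equation}

Suppose that $z_n\ge\om$. Then $\mu_n^2=z_n\asymp\om d_n$, $\xi_n\le\om$ and $\mu_n^{-1}\le H$. By Lemma \ref{L:ode}, this mode contributes at most $CH\om^{1/2}\Phi_n$.

Suppose that $z_n<\om$. Put $m_n^2=\|u_n\|_{(H,4H)}^2+\om^{-2}\|f_n\|^2$ and $I'=(\frac32H,\frac72H)$. Since $H^{-2}\le\om$, identity \eqref{caccn} gives $\|u_n'\|_{I'}^2\le C\om m_n^2$. This bounds the contribution to $S_1$. It remains to show
\begin{equation}\label{ell}
d_n^{1/2}\xi_n^2\|u_n\|_I^2\le C\om^2m_n^2 .
\end{equation}
If $|z_n|\le\om$, this follows from $d_n\le2$ and $\xi_n^2\le2\om^2$. If $z_n<-\om$, then $|z_n|\ge cd_n\xi_n$. Take a smooth cutoff $\zeta_1$ at scale $H$, supported in $I'$ and equal to $1$ on $I$. Since $-\cL\ge0$,
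\[
|z_n|\,\|\zeta_1u_n\|\le\|(-\cL-z_n)(\zeta_1u_n)\|\le C\om m_n .
\]
This proves \eqref{ell}, and hence \eqref{step2}.

{\it Step 3. Absorption.} By \eqref{cacc}, Lemma \ref{L:rellich} and $|\zeta'|\le C/r$, we have $\om^2\|\zeta u\|^2\le\|\zeta u_x\|^2+CN^2$. Combining this with \eqref{step1}, \eqref{step2}, $H^{-1}\le\om^{1/2}$ and Lemma \ref{L:mass}, we get
\begin{equation}\label{step3}
\om^2\|u\|^2\le C\big(N^2+\om\Phi+\om^2\|u\|_{(0,4H)}^2\big)\le CN^2+C(\om\Theta_1+\om^2Hh)\Phi ,
\end{equation}
where $\Theta_1=1+\Theta(\om)$.

We have $\om H^2\le\Theta_1$. Indeed, if $H=\e$, then $\om\e\ge1$ and $\om\e^2\le\om^2\e^3$. Choose $h=K(\Theta_1/\om)^{1/2}$ with $K\ge1$, so that $h\ge H$. If $h\le\ell/4$, then \eqref{step3} becomes
\[
\om^2\|u\|^2\le CK^{-1}\om^2\|u\|^2+CK^3\Theta_1^2N^2 .
\]
We fix $K=K(\alpha)$ large enough to absorb the first term on the right. If instead $h>\ell/4$, then $\om\le C\Theta_1$, and the assertion follows from $\|u\|\le CN$.
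\end{proof}

\subsection{A comb with alternating channels}\label{SS:comb}

In the rest of this section, $M\ge M_0(\alpha)$ is large and $\delta\le\delta_0(\alpha,M)$ is small. Limits refer to $\delta\to0$ with $M$ fixed. The constants $C,c$ do not depend on $M$ or $\delta$, and all functions are real.

Define $k,q,\om,\tau>0$ by
\begin{equation}\label{param}
k^{\frac{3-a}2}\e^{2-a}=M^3,\qquad q^2=Mk,\qquad \om^2=k^2-q^2,\qquad \tau=(k\e)^{-2}.
\end{equation}
Since $1<2(2-a)/(3-a)\le\frac43$, we have
\begin{equation}\label{limits}
k\e\to\infty,\qquad k^2\e^3\to0,\qquad k\e^2\to0,\qquad q\e\to0,\qquad \om/k\to1 .
\end{equation}

{\it The cut.} Let $\theta=2^{-\kappa}$, so that $r=\theta\e$ corresponds to $x_2=\delta/2$. Let $\sigma\in[0,\sigma_1]$, where $\sigma_1=\sigma_1(\alpha)$ and $\sigma$ are chosen below. The tips of the comb have abscissas
\[
x^j=\frac{j\pi}k\quad(j\text{ even}),\qquad x^j=\Big(j+\frac{\sigma\tau}2\Big)\frac\pi k\quad(j\text{ odd}).
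\]
On each interval $[x^j,x^{j+1}]\subset[-\frac12,\frac12]$, set
\begin{equation}\label{rho}
\rho(x)=\max\Big\{\theta\e,\ \e-\frac{4k\e}{\pi\tau}\min\{x-x^j,\ x^{j+1}-x\}\Big\}.
\end{equation}
Set $\rho=\e$ elsewhere. The part of $D$ below $r=\e$ consists of the channels
\[
\theta\e<r<\e,\qquad x^j+w(r)<x<x^{j+1}-w(r),\qquad w(r)=\frac{\pi\tau}{4k}\Big(1-\frac r\e\Big)_+ .
\]
A channel has width $\pi/k_\pm(r)$, with the sign $+$ for even $j$ and $-$ for odd $j$, where
\[
k_\pm(r)=k\Big(1+\frac\tau2\big(\pm\sigma-(1-r/\e)_+\big)\Big)^{-1}.
\]

On $D\cap\{|x|<\frac13\}$, define a phase by
\[
X(x,r)=j\pi+k_\pm(r)\big(x-x^j-w(r)\big)\qquad(x^j\le x\le x^{j+1}).
\]
It is continuous and piecewise smooth, and on each piece
\begin{equation}\label{phase}
|X-kx|+k^{-1}|X_x-k|+\e|X_r|+\e^2|X_{rr}|\le C\tau .
\end{equation}
The map $(x,r)\mapsto(X,Y)$, $Y=k(r-\e)$, is a locally bi-Lipschitz homeomorphism onto an open subset of the slit plane
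\[
\Pi=\R^2\setminus\big(\pi\mathbb Z\times(-\infty,0]\big).
\]
It sends the channel walls to the slits, and its Jacobian matrix is $k(\mathrm{Id}+O(\tau))$.

{\it Profiles above the comb.} Let $\cK(s)=s^{(1-a)/2}K_{(1-a)/2}(s)$, where $K_{(1-a)/2}$ is the Macdonald function. Then $\cK$ is positive and continuous on $[0,\infty)$, $\cL\cK=\cK$, and $\cK+s^a|\cK'|\le Ce^{-s/2}$. For $r\ge\e$ put
\[
\phi(r)=\frac{\cK(qr)}{\cK(q\e)},\qquad \gamma=\e\phi'(\e),\qquad \psi=-\frac1M(r\phi'-\gamma\phi).
\]
Here $\gamma=O((q\e)^{1-a})\to0$. Using $\cL(r\phi')=r(\cL\phi)'+2\cL\phi$, we find
\begin{equation}\label{upper}
\begin{gathered}
(\cL-q^2)\phi=0,\qquad(\cL-q^2)\psi=-2k\phi,\qquad\phi(\e)=1,\qquad\psi(\e)=0,\\
|\phi|+M|\psi|\le Ce^{-qr/4},\qquad|\phi'(\e)|+|\psi'(\e)|\le C/\e .
\end{gathered}
\end{equation}

{\it Profiles in the channels.} We tune $\sigma$ so that the derivatives at $r=\e$ match on average.

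\begin{lemma}\label{L:tune}
There is $\sigma_1=\sigma_1(\alpha)$ such that, for small $\delta$, one can choose $\sigma\in(0,\sigma_1)$ and functions $\phi_\pm$ on $[\theta\e,\e]$ with
\[
\cL\phi_\pm+(\om^2-k_\pm^2)\phi_\pm=0,\quad\phi_\pm(\theta\e)=0,\quad\phi_\pm(\e)=1,\quad|\phi_\pm|+\e|\phi_\pm'|\le C,
\]
and with $\phi_\pm'(\e)=\phi'(\e)\pm\beta$ for some $|\beta|\le C/\e$.
\end{lemma}

\begin{proof}
Let $F(s;z)$ solve $\cL F+(z-1+s)F=0$ on $[\theta,1]$, with $F(\theta)=0$ and $F'(\theta)=1$. Let $z_*>0$ be the first Dirichlet eigenvalue of $-\cL+1-s$ on this interval.

For $z<z_*$ we have $F(1;z)>0$, so $m(z)=F'(1;z)/F(1;z)$ is continuous there. We have $m(0)>0$, because $s^aF'(s;0)$ is increasing. Also $m(z)\to-\infty$ as $z\uparrow z_*$. Fix $\sigma_1\in(0,z_*)$ with $m(\sigma_1)+m(-\sigma_1)<0$.

By \eqref{param} and \eqref{limits},
\[
\e^2\big(\om^2-k_\pm(\e s)^2\big)=\pm\sigma-1+s+o(1),
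\]
uniformly for $s\in[\theta,1]$ and $\sigma\in[0,\sigma_1]$. Hence the solutions $\phi_\pm$ exist for all such $\sigma$, obey the stated bounds, and depend continuously on $\sigma$. Moreover $\e\phi_\pm'(\e)=m(\pm\sigma)+o(1)$. Since $\gamma\to0$, the quantity $\e\phi_+'(\e)+\e\phi_-'(\e)-2\gamma$ changes sign on $[0,\sigma_1]$. We take $\sigma$ to be one of its zeros.
\end{proof}

\subsection{The surface wave}

The remaining mismatch at $r=\e$ will be a combination of $|\sin X|$ and $\cos X$. We control it with a cell problem.

\begin{lemma}\label{L:cell}
Let $S(X)$ be $|\sin X|$ or $\cos X$. There is a function $W$ on $\R^2$, vanishing on the slits and with uniformly bounded $H^1$ norms on unit squares, such that
\[
\int_\Pi(\nabla W\cdot\nabla\varphi-W\varphi)\,dX\,dY=\int_\R S(X)\varphi(X,0)\,dX
\]
for every $\varphi\in H_0^1(\Pi)$ with bounded support.
\end{lemma}

\begin{proof}
Let $(\mathsf s_j)_{j\ge1}$ and $(\mathsf c_j)_{j\ge0}$ be the functions $\sin jX$ and $\cos jX$, normalized in $L^2(0,\pi)$. Denote the corresponding coefficients of $v$ by $s_j(v)$ and $c_j(v)$. Let $\mathcal H$ be the Hilbert space with norm $(\sum j\,s_j(v)^2)^{1/2}$.

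Interpolation between $L^2$ and $H_0^1\subset H^1$ gives $\sum j\,c_j(v)^2\le C\|v\|_{\mathcal H}^2$. Thus
\[
\mathfrak b(v,\tilde v)=\sum_{j\ge2}\sqrt{j^2-1}\,\big(s_j(v)s_j(\tilde v)+c_j(v)c_j(\tilde v)\big)
\]
is bounded on $\mathcal H$. It is also coercive: since $c_2(\mathsf s_1)\ne0$, we have $s_1(v)^2\le Cc_2(v)^2+C\sum_{j\ge2}s_j(v)^2$.

Let $v\in\mathcal H$ solve $\mathfrak b(v,\tilde v)=\int_0^\pi S\tilde v$ for all $\tilde v\in\mathcal H$. For $0<X<\pi$ define
\[
W=\begin{cases}
\sum_{j\ge1}s_j(v)\,\mathsf s_j(X)\,e^{\sqrt{j^2-1}\,Y},&Y<0,\\[2pt]
c_0(v)\,\mathsf c_0\cos Y+\sum_{j\ge1}c_j(v)\,\mathsf c_j(X)\,e^{-\sqrt{j^2-1}\,Y},&Y>0 .
\end{cases}
\]
Both traces at $Y=0$ equal $v$. Extend $W$ to be even and $2\pi$-periodic in $X$. The $H^1$ bounds follow from $v\in\mathcal H$.

On the strip $0<X<\pi$, expand $\varphi$ in sines for $Y<0$ and in cosines for $Y>0$. Its trace at $Y=0$ lies in $\mathcal H$. Integration by parts in each mode shows that the integral over the strip equals $\mathfrak b(v,\varphi(\cdot,0))=\int_0^\pi S\varphi(\cdot,0)$. The other strips follow by symmetry, since $S$ is even and $2\pi$-periodic.
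\end{proof}

Fix once and for all a nonzero envelope $B\in C_0^\infty(-\frac14,\frac14)$.

\begin{lemma}\label{L:test}
Let $\Psi\in D(\cA_g)$ satisfy $\|\Psi\|\le1$ and $\|P\Psi\|\le k$. Put $V=\e^{a/2}\Psi$, and let $|\cdot|_I$ be the norm of $L^2(dx\,dr)$ over $\{r\in I\}$. Then
\begin{equation}\label{test1}
|V_r|_{(0,2\e)}\le Ck\e^{1/2},\qquad \sup_{r\le2\e}\int_{-1}^1V(x,r)^2dx\le Ck^2\e^2 .
\end{equation}
For every interval $I\subset(0,\frac32\e)$ of length $|I|\ge1/k$,
\begin{equation}\label{test2}
|\nabla V|_I+k|V|_I\le Ck^2\e\,|I|^{1/2}.
\end{equation}
Finally, for $B_1\in\{B,B'\}$ and $S$ as in Lemma \ref{L:cell},
\begin{equation}\label{test3}
\Big|\int B_1(x)\,S(X(x,\e))\,V(x,\e)\,dx\Big|\le C .
\end{equation}
\end{lemma}

Estimate \eqref{test3} gains a factor $k\e$ over \eqref{test1}. This gain is what makes the example sharp.

\begin{proof}
{\it Step 1.} Take $u=\Psi$ and $h=k^{-1/2}\ge\e$ in \eqref{Phi}. Lemma \ref{L:trace} gives $b\le Ck$, so $\Phi\le Ck$. By Lemma \ref{L:layer}, $\|\Psi_r\|_{(0,2\e)}^2\le Ck^2\e$. Since $\Psi=0$ for $r\le\theta\e$, this yields \eqref{test1}.

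For \eqref{test2}, use \eqref{cacc} with $\zeta(r)$ equal to $1$ on $I$ and to $0$ at distance $1/k$ from $I$. Together with \eqref{test1}, it gives $|\nabla V|_I^2\le Ck^4\e^2|I|+C$. The last constant is absorbed because $k^3\e^2\ge1$.

{\it Step 2.} Let $Z=D\cap\{|x|<\frac14,\ r<\frac32\e\}$, and let $|\cdot|_Z$ be the unweighted $L^2(Z)$ norm. In $Z$ we have
\[
-\Delta V-k^2V=F:=\e^{a/2}P\Psi+\frac arV_r-q^2V,\qquad |F|_Z\le Ck\e^{-1/2}.
\]
The function $\tilde W(x,r)=W(X(x,r),k(r-\e))$ satisfies $|\tilde W|_Z+k^{-1}|\nabla\tilde W|_Z\le C\e^{1/2}$. Put $\eta=B_1(x)\chi_1(r/\e)$, where $\chi_1\in C_0^\infty(\theta,\frac32)$ and $\chi_1(1)=1$.

We transport $\eta V\in H_0^1(Z)$ to $\Pi$ and use it as a test function in Lemma \ref{L:cell}. This gives
\begin{equation}\label{g1}
k\int B_1S(X)V(x,\e)\,dx=\int_Z\big(\nabla\tilde W\cdot\nabla(\eta V)-k^2\tilde W\eta V\big)\,dx\,dr+O(k).
\end{equation}
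Indeed, replacing the Jacobian matrix by $k\,\mathrm{Id}$ costs at most $C\tau\cdot k\e^{1/2}\cdot k^2\e^{3/2}=Ck$ in the area integral, by \eqref{test2}. It costs at most $Ck\tau\cdot k\e\le Ck$ in the line integral, by \eqref{test1}.

{\it Step 3.} Testing the equation for $V$ with $\eta\tilde W\in H_0^1(D)$ gives
\begin{equation}\label{g2}
\int_Z\big(\nabla V\cdot\nabla(\eta\tilde W)-k^2V\eta\tilde W\big)\,dx\,dr=\int_ZF\eta\tilde W\,dx\,dr=O(k).
\end{equation}
The area integral in \eqref{g1} minus the left side of \eqref{g2} equals $-\int_Z\tilde W(V\Delta\eta+2\nabla\eta\cdot\nabla V)$. Its modulus is at most
\[
C\e^{1/2}\big(\e^{-2}|V|_Z+\e^{-1}|V_r|_Z+|V_x|_Z\big)\le C(k+k^2\e^2)\le Ck .
\]
Dividing \eqref{g1} by $k$ proves \eqref{test3}.
\end{proof}

\begin{lemma}\label{L:quasi}
There is a nonzero $U\in H_0^1(D)$, supported in $\{|x|\le\frac14,\ r\le\frac\ell2\}$, such that
\[
|\langle U,P\Psi\rangle|\le\frac CM\,\|U\|\,\big(k\|\Psi\|+\|P\Psi\|\big)\qquad\text{for all }\Psi\in D(\cA_g).
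\]
\end{lemma}

\begin{proof}
{\it Step 1. Construction.} In the channels, let $U=B(x)\phi_\pm(r)\sin X$. For $r>\e$, let $U=U_1+U_2$, where
\begin{align*}
U_1&=\chi(8r/\ell)\big(B(x)\phi(r)\sin kx+B'(x)\psi(r)\cos kx\big),\\
U_2&=\chi(k(r-\e))\,B(x)(\sin X-\sin kx).
\end{align*}
Both definitions give $B\sin X$ at $r=\e$. Thus $U$ is Lipschitz and vanishes on $\partial D$.

For $1/q<r<2/q$ we have $U_2=0$, $\phi\ge c$ and $|\psi|\le C/M$. Hence, if $M_0$ is large,
\begin{equation}\label{norm}
\|U\|\ge c\,q^{-(1+a)/2}.
\end{equation}

By homogeneity, we may assume $k\|\Psi\|+\|P\Psi\|=k$, so that Lemma \ref{L:test} applies. We have
\[
\langle U,P\Psi\rangle=\langle\nabla U,\nabla\Psi\rangle-\om^2\langle U,\Psi\rangle .
\]
We integrate by parts in each channel and, for $U_1$, in $\{r>\e\}$. This leaves four contributions. Write $\mathcal P=\partial_x^2+\cL+\om^2$.

{\it Step 2. The term $U_1$.} By \eqref{upper}, the two terms of the form $2kB'\phi\cos kx$ cancel. Up to an error $O(e^{-cq})$ from the cutoff,
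\[
\mathcal PU_1=B''\phi\sin kx+B'''\psi\cos kx-2kB''\psi\sin kx .
\]
This contributes at most $\|\mathcal PU_1\|_{(\e,\ell)}\le CkM^{-1}q^{-(1+a)/2}$.

{\it Step 3. The channels.} Here $X_x=k_\pm$. By Lemma \ref{L:tune} and \eqref{phase},
\begin{align*}
\mathcal PU&=B''\phi_\pm\sin X+2k_\pm B'\phi_\pm\cos X+B\big(2\phi_\pm'\,\partial_r\sin X+\phi_\pm\,\cL\sin X\big)\\
&=O(k+\tau\e^{-2}).
\end{align*}
Also $\|\Psi\|_{(0,\e)}\le Ck\e^{3/2}$ by \eqref{test1}. By \eqref{limits}, the contribution is at most
\[
C(k+\tau\e^{-2})\,\e^{\frac{1+a}2}\,k\e^{\frac32}=C\big(k^2\e^3+(k\e)^{-1}\big)\e^{\frac a2-1}\le C\e^{\frac a2-1}.
\]

{\it Step 4. The term $U_2$.} It is supported in $\e\le r\le\e+3/k$, and $|\nabla U_2|+k|U_2|\le Ck\tau$ there. By \eqref{test2}, its contribution is at most
\[
C\e^{a/2}\cdot k\tau k^{-1/2}\cdot k^2\e k^{-1/2}=C\e^{\frac a2-1}.
\]

{\it Step 5. The line $r=\e$.} The boundary terms add up to $\e^a\int\mathcal J(x)\Psi(x,\e)\,dx$, where
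\[
\mathcal J=\partial_rU(x,\e^-)-\partial_rU_1(x,\e^+)=\beta B|\sin X|-\psi'(\e)B'\cos X+O(\tau/\e).
\]
We used Lemma \ref{L:tune}, \eqref{phase}, and the fact that $\sin X$ is positive in the even channels and negative in the odd ones. By \eqref{test3} and \eqref{test1}, this contribution is at most $C\e^{\frac a2-1}(1+\tau k\e)\le C\e^{\frac a2-1}$.

{\it Step 6.} By \eqref{param},
\[
\e^{\frac a2-1}=M^{-\frac32+\frac{1+a}4}\,kq^{-\frac{1+a}2}\le M^{-1}kq^{-\frac{1+a}2}.
\]
Adding the four contributions and using \eqref{norm}, we obtain $|\langle U,P\Psi\rangle|\le CkM^{-1}\|U\|$.
\end{proof}

\section{Observability inequality}\label{S4}

With $p$ as in \eqref{p}, put
\[
\cT(\delta,\Lambda)=1+(\delta^p\Lambda)^{\frac{3-2\alpha}{4-2\alpha}}+\delta^{\frac32(2-\alpha)}\Lambda .
\]
By \eqref{Theta}, $\cT(\delta,\Lambda)\asymp1+\Theta(\sqrt\Lambda)$. Since $p<\frac32(2-\alpha)$, we also have $\cT(\delta,\Lambda)\le2(1+\delta^p\Lambda)$.

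\begin{theorem}\label{T:pos}
Let $\alpha\in[0,1)$. There is $C=C(\alpha)$ with the following property. Let $\delta\in(0,\frac14)$, $g\in\cG_\delta$, $\Lambda>0$ and $T\ge C\cT(\delta,\Lambda)$. Then every solution of \eqref{wave} with $(y^0,y^1)\in D(\cA_g)\times H_0^1(\Omega_g)$ satisfies
\[
E(y)\le\frac{C\,\cT(\delta,\Lambda)^2}{T}\int_0^T\!\!\int_{\Gamma_\delta}\Big|\frac{\partial y}{\partial\nu_A}\Big|^2dS\,dt+\frac{E(\partial_ty)}{2\Lambda}.
\]
If $y^0,y^1\in\cF_g(\Lambda)$, the last term can be omitted at the cost of doubling the first.
\end{theorem}

\begin{proof}
Fix a real $\varphi\in C_0^\infty(0,1)$ with $\int\varphi^2=1$. For $T\ge1$, put $\varphi_T(t)=\varphi(t/T)$ and $v=\varphi_Ty$. Then
\[
v_{tt}+\cA_gv=F:=2\varphi_T'y_t+\varphi_T''y .
\]
Since $\cA_g\ge c$, there is $C_1=C_1(\alpha)$ such that
\[
\int\|F\|^2dt\le\frac CTE(y),\qquad\int\|v_{tt}\|^2dt\le C_1TE(\partial_ty).
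\]
Testing \eqref{wave} with $\varphi_T^2y$ gives
\[
\int\|v_t\|^2dt=\int\big(\varphi_T^2\|\nabla y\|^2+(\varphi_T')^2\|y\|^2\big)dt .
\]
Together with $\varphi_Ty_t=v_t-\varphi_T'y$, this implies $\frac12TE(y)\le\int\|v_t\|^2dt$.

The Fourier transform in time satisfies $(\cA_g-\om^2)\hat v(\om)=\hat F(\om)$. Let $\om_0^2=8C_1\Lambda$. For $|\om|\le\om_0$ we use Theorem \ref{T:res} and the monotonicity of $\Theta$. For $|\om|>\om_0$ we use $\om^2\le\om^4/\om_0^2$. Plancherel's theorem gives
\[
\frac T2E(y)\le C\,\cT(\delta,\Lambda)^2\Big(\frac{E(y)}T+\int_0^T\cO(y(t))^2dt\Big)+\frac T{8\Lambda}E(\partial_ty).
\]
For the lateral traces, Plancherel's theorem is applied first on $r>s>\e$, where they are continuous on $D(\cA_g)$, and then $s\downarrow\e$.

If $T\ge C\cT(\delta,\Lambda)$ with $C$ large, the first term on the right is at most $TE(y)/4$. This proves the inequality. For data in $\cF_g(\Lambda)$ we have $E(\partial_ty)\le\Lambda E(y)$, which gives the last assertion.
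\end{proof}

\begin{theorem}\label{T:neg}
Let $\alpha\in[0,1)$. There are $C$ and $M_0$, depending only on $\alpha$, with the following property. For $M\ge M_0$ and $0<\delta\le\delta_0(\alpha,M)$, there are a Lipschitz cut $g\in\cG_\delta$ and a nonzero solution of \eqref{wave} with data in $\cF_g(M^6\delta^{-p})$ such that
\[
\int_0^T\!\!\int_{\Gamma_\delta}\Big|\frac{\partial y}{\partial\nu_A}\Big|^2dS\,dt\le\frac{C(1+T)^3}{M^2}E(y)\qquad\text{for all }T>0 .
\]
The cut satisfies $\delta/2\le g\le\delta$, equals $\delta$ for $|x_1|\ge\frac12$, and obeys
\begin{equation}\label{slope}
\|g'\|_{L^\infty}\le C(\alpha,M)\,\delta^{s_\alpha},\qquad s_\alpha=\frac{12\alpha-5\alpha^2-6}{2(3-2\alpha)} .
\end{equation}
\end{theorem}

\begin{proof}
Take the comb of Section \ref{SS:comb}, and normalize the function of Lemma \ref{L:quasi} by $\|U\|=1$. Apply that lemma with $\Psi=(k+|P|)^{-1}v$, where $v$ ranges over the unit ball of $L^2$. This gives
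\[
\|P(k+|P|)^{-1}U\|\le C/M .
\]
Let $y^0$ be the projection of $U$ onto the eigenspaces of $\cA_g$ with $|\lambda-\om^2|\le k$. Then
\[
\|U-y^0\|\le C/M,\qquad\|Py^0\|\le Ck/M .
\]
By \eqref{param}, these eigenvalues satisfy $\lambda\le\om^2+k\le k^2\le M^6\delta^{-p}$.

Let $y(t)=\cos(t\sqrt{\cA_g})\,y^0$. If $M_0$ is large, then $E(y)\ge ck^2$. Since $|\cos t\sqrt\lambda-\cos t\om|\le t|\lambda-\om^2|/\om$, we have
\[
\|y(t)-\cos(\om t)U\|\le C(1+t)/M,\qquad\|Py(t)\|\le Ck/M .
\]
The function $U$ vanishes on the set $\mathcal V$ of Lemma \ref{L:trace}. That lemma therefore gives $\cO(y(t))\le Ck(1+t)/M$. Squaring and integrating in $t$ proves the inequality.

Finally, \eqref{rho} gives $|g'|=g^{\alpha/2}|\rho'|\le C\delta^{\alpha/2}(k\e)^3$. Since $k\e=C(\alpha,M)\delta^{\kappa-p/2}$ and $\frac\alpha2+3(\kappa-\frac p2)=s_\alpha$, we obtain \eqref{slope}.
\end{proof}

The two theorems together answer the question of the introduction.

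\begin{theorem}\label{T:main}
Let $\alpha\in[0,1)$, and let $\Lambda_\delta>0$ be given for $0<\delta<\frac14$. With $C_{\rm obs}$ as in \eqref{obs}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\limsup_{\delta\to0}C_{\rm obs}(T,\delta,\Lambda_\delta)<\infty$ for some $T>0$;
\item[(ii)] $\limsup_{\delta\to0}\delta^p\Lambda_\delta<\infty$, where $p=(2-\alpha)(4-3\alpha)/(3-2\alpha)$.
\end{enumerate}
The equivalence remains true if \eqref{obs} is required only for Lipschitz cuts with $\delta/2\le g\le\delta$.
\end{theorem}

\begin{proof}
Under (ii), $\cT(\delta,\Lambda_\delta)$ is bounded for small $\delta$, and Theorem \ref{T:pos} gives (i).

If (ii) fails, then for each $M\ge M_0$ there are arbitrarily small $\delta$ with $\Lambda_\delta\ge M^6\delta^{-p}$. By Theorem \ref{T:neg}, the upper limit in (i) is at least $cM^2(1+T)^{-3}$. Since $M$ is arbitrary, it is infinite for every $T$.
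\end{proof}

\begin{corollary}\label{C:lip}
Let $(6-\sqrt6)/5<\alpha<1$. There are $\delta_j\to0$ and cuts $g_j$, with $\delta_j/2\le g_j\le\delta_j$ and $\|g_j\|_{W^{1,\infty}}\to0$, such that for every $T>0$ the observability constant of $\Omega_{g_j}$ from its three uncut sides tends to infinity.
\end{corollary}

\begin{proof}
In this range of $\alpha$ we have $s_\alpha>0$. Apply Theorem \ref{T:neg} with $M=M_0+j$, and choose $\delta_j\le1/j$ so small that the right side of \eqref{slope} is at most $1/j$.
\end{proof}

Corollary \ref{C:lip} is an effect of the degeneracy. For $\alpha=0$, every cut with $|g'|\le1$ satisfies the classical multiplier condition \cite{Lions} with respect to the point $(0,-1)$.

\begin{remark}
The failure is not caused by long rays. In the variables $(x,r)$, rays are billiard trajectories of unit speed. In the comb domain, every ray that avoids the corners meets $\Gamma_\delta$ within time $2\sqrt{4+\ell^2}+o(1)$.

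To see this, note that a channel lies in a wedge whose apex is at distance $O(\e/\tau)$. The squared distance to the apex varies by $O(\e^2/\tau)$ over the channel. Along a ray it has second derivative $2$, also across reflections on the walls. Each reflection in the channel increases the vertical velocity, so the bottom is hit at most once. Hence the ray leaves the channel within time $C\e\tau^{-1/2}=Ck\e^2=o(1)$. Before and after this passage, it follows a straight segment in the rectangle.
\end{remark}

\begin{remark}
The graph hypothesis cannot be dropped. An arbitrary open set between $\Omega\cap\{x_2>\delta\}$ and $\Omega$ may have a component that is a square of side comparable to $\e$ in the variables $(x,r)$. This component carries an unobserved eigenfunction with eigenvalue $O(\delta^{-(2-\alpha)})$, and $2-\alpha<p$.
\end{remark}

\begin{remark}
The sharpness proved here concerns the frequency range. We do not claim that the observation time in Theorem \ref{T:pos}, or the range of $\alpha$ in Corollary \ref{C:lip}, is optimal.
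\end{remark}

\end{document}
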